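# Lower Bounds for Iterative Nearest Point Algorithms on Overlapping Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Keerthi, Shevade, Bhattacharyya and Murthy train a support vector machine (SVM) with quadratic penalty $\tilde C$ by a nearest point algorithm, NPA. For fixed data and tolerance it takes $O(\tilde C)$ steps. We show that this order is attained on typical overlapping data, starting from a pair of training points. For polynomial kernels of degree at least two, and a large sample from class densities bounded above and below on a ball of dimension at least two, NPA needs $\Omega(\tilde C)$ steps, with probability close to one, to come within any fixed factor of the optimal distance. For the linear kernel we prove an $\Omega(\tilde C)$ bound, at a sufficiently small fixed tolerance, on every overlapping data set that satisfies a rank condition and has an interior support vector. This second bound covers Gilbert's algorithm, the Mitchell–Dem'yanov–Malozemov algorithm and their hybrids, from any start that omits that vector. Two upper bounds locate the cause. When the margin is reduced by translating a class, the step count of NPA grows at most logarithmically. Also, $O(\log\tilde C)$ steps of four indices each suffice if they may be chosen with knowledge of the solution.

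## 1. Introduction.

Let $z_1,\dots,z_m$ be training vectors in a feature space. Let $I$ and $J$ index the two classes, with labels $y_k=1$ and $y_k=-1$. A *weight vector* is a $\beta\ge0$ whose restrictions $\beta_I$ and $\beta_J$ each sum to one. The nearest point problem is

$$\min_\beta\ \|z\|,\qquad z=u-v,\quad u=\sum_{i\in I}\beta_iz_i,\quad v=\sum_{j\in J}\beta_jz_j. \tag{NPP}$$

Its value $M$, assumed positive, is the maximum margin. We write $L$ for an upper bound on the diameter of the training set.

The SVM with feature map $\phi$ and penalty $\frac{\tilde C}{2}\sum\xi_k^2$ on violations is called SVM-VQ in [9]. It reduces to NPP with $z_k=(\phi(x_k),\,y_ke_k/\sqrt{\tilde C})$, where $e_k$ is the $k$-th unit vector. In this case

$$\|z\|^2=\|\zeta\|^2+\frac{\|\beta\|^2}{\tilde C},\qquad \zeta=\bar u-\bar v, \tag{1}$$

where $\bar u$ and $\bar v$ are the weighted means of $\phi(x_k)$ over the two classes.

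Keerthi et al. [9] solve NPP by repeated minimization over small polytopes. They combine the algorithm of Gilbert [4] with that of Mitchell, Dem'yanov and Malozemov (MDM) [12], obtaining four hybrids and finally the algorithm NPA. They prove finite termination. In their experiments NPA compares well with Platt's SMO [13], particularly at large penalties. We ask how far its dependence on $\tilde C$ can be improved.

Linear convergence is now known for MDM [11], for Frank–Wolfe methods with away and pairwise steps [10], and for block transfers [7]. Its constants depend on the geometry, and hence on $\tilde C$. Gupta [7] observes a severe slowdown on overlapping data as the penalty grows.

The lower bounds that we know do not account for such a slowdown. That of Canon and Cullum [2] concerns methods that cannot move away from a vertex. The sparsity bound of Gärtner and Jaggi [3] cannot exceed the number of points. Kao et al. [8] and Gladin and Ibodova [5] give particular small examples on which coordinate methods for the usual SVM dual are slow.

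Our main results, Theorems 2 and 3, give lower bounds of the optimal order in $\tilde C$ on broad classes of data. The starting point is the main obstacle. A pair of training vectors is far from optimal, so the early steps can be long, and Theorem 4 shows that well chosen steps from there reach the solution in $O(\log\tilde C)$ moves. A lower bound must therefore use the rule that selects the indices. We show that the rules of [9] make $\|z\|$ small while the weights are still wrong. The weights can then be corrected only slowly.

Section 2 describes the algorithms. Section 3 proves a linear rate for NPA, and supplies a lemma for the lower bound of section 4. Section 5 treats algorithms that select the worst violator. Section 6 considers other choices of steps. Arithmetic is exact throughout.

## 2. Local Steps and the Algorithm NPA.

The *support* of $\beta$ is $\{k:\beta_k>0\}$. Put $g_k=z_k-u$ for $k\in I$, and $g_k=v-z_k$ for $k\in J$. The *violation* of index $k$ is $r_k=-z\cdot g_k$. Its weighted mean over each class is zero. Given a tolerance $0<\epsilon\le1/2$, we call $k$ a *violator* if $r_k\ge\epsilon\|z\|^2/2$.

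If there is no violator, then $z\cdot z^\star\ge(1-\epsilon)\|z\|^2$ for the optimal $z^\star$. Hence $\|z\|\le M/(1-\epsilon)$.

We call a move from $\beta$ to $\beta'$ a *$q$-step* if it has two properties.

- Outside a set $S$ of at most $q$ indices, the weights in $I$ are multiplied by a common factor $c_I\ge0$, and those in $J$ by a common factor $c_J\ge0$.
- The new point $z'$ has least norm on the segment joining $z$ and $z'$.

The second property holds whenever $z'$ minimizes the norm over a convex set containing $z$. Thus Gilbert's algorithm takes 2-steps, while MDM and the four hybrids of [9, section 5] take 4-steps.

The second property gives $\|z-z'\|^2\le\|z\|^2-\|z'\|^2$. We call $\|z-z'\|$ the *length* of the step. By the Cauchy–Schwarz inequality,

$$\text{the total length of } T \text{ consecutive steps starting at } z \text{ is at most } \|z\|\sqrt T. \tag{2}$$

A step of NPA uses a violator $k$, the *entering index*, and an index $l$ of least violation in the support. Note that $r_l\le0$. Writing $\beta^{(k)}$ for the restriction of $\beta$ to the class of $k$, the step is

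$$\beta'=\beta+\lambda(e_k-\beta^{(k)})-\mu(e_l-\beta^{(l)}),\qquad z'=z+\lambda g_k-\mu g_l. \tag{3}$$

Let $\bar\mu=\beta_l/(1-\beta_l)$. The numbers $\lambda,\mu\ge0$ minimize $\|z'\|$ subject to

- $\lambda+\mu/\bar\mu\le1$, if $k$ and $l$ are in the same class;
- $\lambda\le1$ and $\mu\le\bar\mu$, otherwise.

If $\beta_l=1$, the constraints are instead $\mu=0$ and $\lambda\le1$. In every case (3) is a 2-step.

NPA starts with one point from each class and alternates two loops, beginning with Type I.

- A *Type I* loop scans the indices once, in order, and takes a step with each violator that it finds outside the support.
- A *Type II* loop repeatedly takes a step with the worst violator in the support. It ends when there is none, or on reaching a cap of at most $10m+1$ steps.

The algorithm stops when no violator remains. We assume that ties are broken by a fixed rule applied to the current state.

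**Lemma 1.** Let a step of NPA decrease $\|z\|^2$ by $p$. Then: (a) $r_k\le L\sqrt p$; (b) if $l$ remains in the support, $-r_l\le L\sqrt p$; (c) every violation changes by at most $2L\sqrt p$.

**Proof.** (a) Since $r_k\le L^2$, the choice $\lambda=r_k/L^2$, $\mu=0$ is allowed. It gives a decrease of at least $r_k^2/L^2$.

(b) If $\beta_l=1$, then $r_l=0$. Otherwise $\beta'_l$ equals $\beta_l(1-\lambda-\mu/\bar\mu)$ or $\beta_l(1-\mu/\bar\mu)$, according to the case. If it is positive, $\mu$ can be increased, so optimality gives $z'\cdot g_l\le0$. Hence $-r_l\le(z-z')\cdot g_l\le L\sqrt p$.

(c) The nonnegative numbers $\lambda r_k$ and $-\mu r_l$ have sum
$$z\cdot(z-z')=\tfrac12\big(p+\|z-z'\|^2\big)\le p.$$
So $|z\cdot(u'-u)|\le p\le L\sqrt p$. For $i\in I$ the claim follows from
$$r'_i-r_i=(z'-z)\cdot(u'-z_i)+z\cdot(u'-u).$$
The class $J$ is treated in the same way. □

By part (a), each step increases $1/\|z\|^2$ by at least $\epsilon^2/(4L^2)$. For SVM-VQ, (1) gives $M^2\ge4/(m\tilde C)$. The number of steps is therefore at most

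$$\frac{4L^2}{\epsilon^2M^2}\le\frac{mL^2\tilde C}{\epsilon^2}. \tag{4}$$

The same calculation applies to Gilbert's algorithm and to the hybrids, whose search regions contain Gilbert's segment. For $\tilde C\ge1$, $L$ can be chosen independently of $\tilde C$.

## 3. A Linear Rate for NPA.

A single step of NPA may achieve little, because its entering index need not be the worst violator. We therefore consider blocks of steps.

**Lemma 2.** Suppose $13m$ consecutive steps of NPA decrease $\|z\|^2$ by $P$ in total, and let $\sigma=L\sqrt{13mP}$. Then: (a) at every iterate of the block, all violations are at most $3\sigma$; (b) at some iterate of the block, all violations in the support are at least $-3\sigma$.

**Proof.** By Lemma 1 and Cauchy–Schwarz, each violation varies by at most $2\sigma$ over the block, and each entering index has violation at most $\sigma$. Since $\|z\|$ decreases, the threshold $\epsilon\|z\|^2/2$ is at most $\sigma$ throughout.

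(a) Suppose $r_a>3\sigma$ at some iterate. Then $r_a>\sigma$ throughout, so $a$ is always a violator and is never the entering index. After at most $m$ steps a Type II loop examines the support. The index $a$ cannot be in it, or the entering index would have violation above $\sigma$. Thus $a$ stays outside the support, and the next Type I loop takes a step with it. This occurs within $m+(10m+1)+m\le13m$ steps, a contradiction.

(b) Otherwise, by Lemma 1(b), every step removes its index $l$ from the support. That index has negative violation throughout the block and cannot return. This cannot happen more than $m$ times. □

Assume that some class contains two distinct points. Consider all nonempty linearly independent sets of differences $z_a-z_b$, where $a$ and $b$ belong to the same class. Let $\delta>0$ be the least distance from the origin to the convex hull of such a set. This constant plays the role of the pyramidal width in [10].

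**Theorem 1.** NPA stops after $O\big(m^2(L/\delta)^2\log\frac{2L}{\epsilon M}\big)$ steps.

**Proof.** Let $h=\|z\|^2-M^2$. Let $\Delta$ be the largest value of $r_a-r_b$ with $a,b$ in the same class and $b$ in the support.

The vector $z^\star-z$ is a nonnegative combination of the corresponding vectors $y_a(z_a-z_b)$. By Carathéodory's theorem a linearly independent subset suffices, and its coefficients then sum to at most $\|z-z^\star\|/\delta$. Hence
$$\frac{\Delta\|z-z^\star\|}{\delta}\ \ge\ z\cdot(z-z^\star)=\frac{h+\|z-z^\star\|^2}{2}\ \ge\ \sqrt h\,\|z-z^\star\|.$$
Thus $\Delta\ge\delta\sqrt h$.

Suppose a block of $13m$ steps takes $h$ to $h'$. By Lemma 2, $\Delta\le6\sigma$ at one of its iterates. Therefore $\delta^2h'\le468\,mL^2(h-h')$. Initially $h\le L^2$, and by Lemma 1(a) a step is possible only while $h\ge\epsilon^2M^4/(4L^2)$. The bound follows. □

**Remark 1.** Translating one class does not change $\delta$. So when two fixed polytopes are moved towards contact, NPA takes $O(\log(1/M))$ steps.

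For comparison, consider SMO on the hard margin dual, started at $\alpha=0$. Let $D$ be the least distance between training vectors of opposite classes. A step that raises $\sum\alpha_k$ by $2t$ raises the dual objective by at least $t^2D^2/2$. The optimal value is $2/M^2$, and reaching half of it requires $\sum\alpha_k\ge1/M^2$. By Cauchy–Schwarz this takes at least $D^2/(16M^2)$ steps. Thus a small margin alone can slow SMO, while it need not slow NPA. □

## 4. A Lower Bound for NPA on Random Data.

We now consider SVM-VQ with overlapping classes.

**Assumption A1.** The kernel is $(1+x\cdot\hat x)^d$ with $d\ge2$. The inputs lie in the unit ball of $R^n$, $n\ge2$. The points $x_1,x_2$ are arbitrary fixed points with opposite labels, and NPA starts from them. The remaining labelled points are independent and identically distributed. Both labels have positive probability, and both class densities lie between two positive constants on the ball.

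**Theorem 2.** Let A1 hold, and fix $A\ge1$ and $\gamma>0$. There are constants $c>0$, $m_0$ and $C_0$, depending only on $A$, $\gamma$, the kernel and the distribution, with the following property. For each $m\ge m_0$, $\tilde C\ge C_0$ and $\epsilon\le1/2$, with probability at least $1-\gamma$, NPA cannot reach $\|z\|\le AM$ in fewer than $c\tilde C$ steps.

Taking $A=2$ bounds the number of steps before NPA stops. By (4), the order in $\tilde C$ is optimal.

We first relate the length of a step to the movement of the weights. Each polynomial $f$ of degree at most $d$ equals $w_f\cdot\phi$ for a unique $w_f$, and we put $\|f\|=\|w_f\|$. Let
$$W(\beta,\beta')=\sup_\psi\sum_{i\in I}(\beta_i-\beta_i')\psi(x_i)+\sup_\psi\sum_{j\in J}(\beta_j-\beta_j')\psi(x_j),$$
where both suprema are over 1-Lipschitz functions. This is the sum of the earth mover's distances in the two classes.

Call $\beta$ *$\nu$-spread* if, in each class, the weighted mean distance of the inputs from every hyperplane of $R^n$ is at least $\nu$.

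**Lemma 3.** For $\nu>0$ there is a $\Gamma=\Gamma(\nu,n,d)$ such that every step of NPA ending at a $\nu$-spread $\beta'$ satisfies $W(\beta,\beta')\le\Gamma\|z-z'\|$.

**Proof.** Neither class of $\beta'$ is concentrated at one point, so $\lambda<1$. We can therefore rewrite (3) as
$$\beta'-\beta=\lambda'(e_k-\beta'^{(k)})-\mu'(e_l-\beta'^{(l)}),\qquad\lambda',\mu'\ge0.$$
Here $(\lambda',\mu')=(\lambda,\mu)/(1-\lambda+\mu)$ if $k,l$ are in the same class. Otherwise $\lambda'=\lambda/(1-\lambda)$ and $\mu'=\mu/(1+\mu)$.

Put $s=\|z-z'\|$. For every polynomial $f$ of degree at most two,

$$\Big|\sum_a y_a(\beta'_a-\beta_a)f(x_a)\Big|=|w_f\cdot(\zeta'-\zeta)|\le\|f\|\,s. \tag{5}$$

Since $n\ge2$, some hyperplane contains $x_k$ and $x_l$. Let $f$ be the squared distance from it. Then $\|f\|$ is bounded in terms of $n$ and $d$. Also $f(x_k)=f(x_l)=0$, and the $\beta'$-mean of $f$ in each class is at least $\nu^2$.

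*Case 1. Different classes.* The two contributions to (5) have the same sign. Hence $\nu^2(\lambda'+\mu')\le\|f\|s$. Now use $W(\beta,\beta')\le2(\lambda'+\mu')$.

*Case 2. The same class.* Here (5) gives $\nu^2|\lambda'-\mu'|\le\|f\|s$. Write
$$\beta'-\beta=(\lambda'-\mu')(e_k-\beta'^{(k)})+\mu'(e_k-e_l).$$
Applying (5) to linear functions gives $\mu'\|x_k-x_l\|\le O(s)+2|\lambda'-\mu'|$. Finally,
$$W(\beta,\beta')\le2|\lambda'-\mu'|+\mu'\|x_k-x_l\|.\qquad\square$$

**Proof of Theorem 2.** All constants below are independent of $m$, $\tilde C$ and $\epsilon$. We take $\tilde C\ge1$, so that $L$ is one such constant.

*Step 1. Consequences of overlap.* A nonzero polynomial is bounded away from zero on some small ball inside the unit ball. The polynomials of norm one form a compact set. Hence there are finitely many *test balls* and a $\tau>0$ such that every nonzero $f$ has constant sign, and satisfies $|f|\ge\tau\|f\|$, on one of them.

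Decrease $\tau$ so that, for each test ball and each label, a random point falls in that ball with that label with probability at least $2\tau$. Let $\mathcal E$ be the event that every test ball contains at least $\tau m$ points of each label. Its probability tends to one as $m\to\infty$.

On $\mathcal E$, some weight vector with all $\beta_k\le1/(\tau m)$ has $\zeta=0$. Otherwise the corresponding reduced convex hulls [1] are strictly separated. There is then a polynomial $f$ such that every such weighting gives $y_kf(x_k)$ a positive mean in each class. But uniform weights on the points of the wrong label in a test ball for $f$ give a negative mean. It follows from (1) that

$$M^2\le\frac{2}{\tau m\tilde C}. \tag{6}$$

*Step 2. Accurate weights are dispersed.* On $\mathcal E$, suppose $\|z\|\le AM$. By (1) and (6), $\|\beta\|^2\le B/m$, where $B=2A^2/\tau$. So any set of at most $m/(4B)$ points carries weight at most $1/2$.

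Choose $\nu>0$ so that the $4\nu$-neighbourhood of every hyperplane has probability at most $1/(8B)$. These slabs have finite VC dimension, so their empirical frequencies converge uniformly [14]. With probability tending to one, each contains at most $m/(4B)$ points. Every $\beta$ with $\|z\|\le AM$ is then $2\nu$-spread.

Let $N$ be an integer to be fixed below. Choose $s_N=c_1N^{-1/n}$, with $c_1$ independent of $N$, so that any $N$ balls of radius $s_N$ have total probability at most $1/(8B)$. With probability tending to one, the balls centred at $x_1,\dots,x_N$ contain at most $m/(4B)$ points. Taking $\psi$ to be the distance from $\{x_1,\dots,x_N\}$, we get

$$W(\beta,\hat\beta)\ge s_N/2 \tag{7}$$

whenever $\beta$ has $\|z\|\le AM$ and $\hat\beta$ is supported on the first $N$ indices.

Let $\rho=\min(\nu,s_N/4)$, and suppose iterate $T$ has $\|z\|\le AM$. By (7), it comes after the first Type I loop has passed index $N$. Moreover, the iterate at that earlier moment is at $W$-distance more than $\rho$ from it.

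Consider the last iterate before $T$ at distance more than $\rho$ from iterate $T$. All later iterates up to $T$ are $\nu$-spread, because distance from a hyperplane is 1-Lipschitz. By Lemma 3,

$$\text{the steps after index } N \text{ is passed, up to iterate } T, \text{ have total length at least } \rho/\Gamma. \tag{8}$$

*Step 3. The norm falls quickly.* Call an iterate *early* if $\|z\|^2>4/\tilde C$. The early iterates form an initial part of the run. Since $\|\beta\|^2\le2$, they satisfy $\|\zeta\|^2\ge\|z\|^2/2$.

At an early iterate put $f(x)=\zeta\cdot\phi(x)-\zeta\cdot(\bar u+\bar v)/2$. The coordinate of $\zeta$ corresponding to the constant monomial is zero, so $\|f\|\ge\|\zeta\|$. Direct calculation gives

$$r_k=\frac{\|\zeta\|^2}{2}-y_kf(x_k)+\frac{\|\beta^{(k)}\|^2-\beta_k}{\tilde C}. \tag{9}$$

In the first Type I loop, each new point has weight zero and is independent of the current state. With probability at least $\tau$ it has $-y_kf(x_k)\ge\tau\|\zeta\|$. In that case $r_k\ge\|z\|^2/4+\tau\|z\|/2$. It is then a violator, and by Lemma 1(a) its step removes a fixed fraction of $\|z\|^2$.

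Let $X_t$ be the value of $\|z\|$ after this loop passes index $t$, if that iterate is early, and zero otherwise. We have shown that
$$E[X_t]\le L\theta^{t-2}$$
for a constant $\theta<1$. No step from $z$ is longer than $\|z\|$. Hence the steps of this loop taken from early iterates after index $N$ have expected total length $O(\theta^N)$.

Now consider the later loops. On $\mathcal E$, (9) shows that every early iterate has an index with
$$r_k\ge\tau\|\zeta\|-\frac1{\tilde C}\ge\Big(\frac{\tau}{\sqrt2}-\frac{1}{2\sqrt{\tilde C}}\Big)\|z\|\ge\frac\tau2\|z\|,$$
provided $C_0$ is large. Divide the steps after the first loop into blocks of $13m$. By Lemma 2(a), a full block starting at an early iterate multiplies $\|z\|$ by at most $1-c_2/m$, for a constant $c_2>0$. By (2), all the blocks that start at early iterates have total length $O(m^{3/2})X_m$.

Let $H$ be the total length of all steps taken from early iterates after index $N$ is passed. Together, these estimates give

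$$E[H\,1_{\mathcal E}]=O\big(\theta^N+m^{3/2}\theta^m\big). \tag{10}$$

*Step 4. Counting the remaining steps.* The constant $\Gamma$ does not depend on $N$, and $\rho$ decreases only as $N^{-1/n}$. Choose $N$ large, and then $m_0$ large. By (10) and Markov's inequality, with probability at least $1-\gamma$ the events of Steps 1 and 2 hold and $H\le\rho/(2\Gamma)$.

By (8), the steps before iterate $T$ that start with $\|z\|^2\le4/\tilde C$ then have total length at least $\rho/(2\Gamma)$. By (2), their total length is at most $2\sqrt{T/\tilde C}$. Hence
$$T\ge\frac{\rho^2}{16\Gamma^2}\,\tilde C.\qquad\square$$

## 5. A Lower Bound for Worst Violator Algorithms.

Theorem 2 uses the order in which NPA meets new points. One might hope to avoid the slowdown by searching for the worst violator at every step.

We say that a sequence of $q$-steps obeys the *worst violator rule* if an index joins the support only when it has the largest violation in its class. Gilbert's algorithm, MDM and all four hybrids of [9] obey this rule. The rule leaves free the search region and the choice among indices already in the support.

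Consider SVM-VQ with the linear kernel and a fixed data set in $R^n$ whose class hulls intersect. Let $\beta^\star$ be the unique weight vector of least norm with $\zeta=0$. It is the limit of the solutions as $\tilde C\to\infty$. Let $x^\star$ be the common value of $\bar u$ and $\bar v$ at $\beta^\star$.

**Assumption A2.** Some index $k_0$ with $\beta^\star_{k_0}>0$ has $x_{k_0}$ in the interior of the hull of its class.

**Assumption A3.** Any $q$ or fewer of the vectors $x_k-x^\star$ are linearly independent.

Appendix A shows that A3 holds with $q=n$ for almost every data set in which $\beta^\star$ has more than $n$ support vectors in each class.

**Lemma 4.** For a $q$-step with $c_I,c_J>0$, there is a vector $a$ supported on $S$ such that $\|\beta-\beta'\|_1\le2\|a\|_1$ and
$$\zeta-\zeta'=\sum_{i\in S\cap I}a_i(x_i-\bar u')-\sum_{j\in S\cap J}a_j(x_j-\bar v').$$

**Proof.** On $I$ put $a_I=\beta_I-\beta'_I/c_I$. Summing gives $1/c_I=1-\sum_Ia_i$. Hence $\beta_I-\beta'_I=a_I-(\sum_Ia_i)\beta'_I$. Do the same on $J$. Both claims follow. □

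**Theorem 3.** Let A2 and A3 hold. There are constants $A>1$, $c>0$ and $C_0$, depending only on the data and $q$, with the following property. For $\tilde C\ge C_0$, every sequence of $q$-steps that starts with $\beta_{k_0}=0$ and obeys the worst violator rule needs at least $c\tilde C$ steps to reach $\|z\|\le AM$.

**Proof.** Let $\mathcal N$ be the set of weight vectors within $\ell_1$-distance $\rho$ of $\beta^\star$. Take $\rho$ smaller than every positive entry of $\beta^\star$.

In each class $\sum\beta_k^\star(x_k-x^\star)=0$, so A3 implies that each class has more than $q$ support vectors. A step ending in $\mathcal N$ therefore has $c_I,c_J>0$.

If $\rho$ is small enough, A3 and continuity show that the sum in Lemma 4 has norm at least $\kappa\|a\|_1$, for a fixed $\kappa>0$. Thus every step ending in $\mathcal N$ satisfies

$$\|\beta-\beta'\|_1\le\frac2\kappa\|z-z'\|. \tag{11}$$

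The inequality $\|z\|\le AM$ implies $\tilde C\|\zeta\|^2+\|\beta\|^2\le A^2\|\beta^\star\|^2$. By compactness and the uniqueness of $\beta^\star$, we can fix $A>1$ and $C_0$ so that this forces $\|\beta-\beta^\star\|_1\le\rho/2$. In particular, $k_0$ must have joined the support.

Consider the iterate just before it first does so. Suppose $k_0\in I$; the other case is symmetric. The class hull contains a ball of some radius $b>0$ about $x_{k_0}$. Hence some $i\in I$ has $\zeta\cdot x_i\le\zeta\cdot x_{k_0}-b\|\zeta\|$. On the other hand, $r_{k_0}\ge r_i$ gives
$$\zeta\cdot x_{k_0}\le\zeta\cdot x_i+\beta_i/\tilde C.$$
Therefore $\|\zeta\|\le1/(b\tilde C)$. Enlarging $C_0$, we get $\|z\|^2\le3/\tilde C$ from this iterate onwards.

This iterate lies outside $\mathcal N$. Suppose iterate $T$ has $\|z\|\le AM$. Apply (11) and (2) to the steps following the last iterate before $T$ that lies outside $\mathcal N$. We obtain
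$$\frac\rho2\le\frac2\kappa\sqrt{\frac{3T}{\tilde C}},$$
so $T\ge\kappa^2\rho^2\tilde C/48$. □

Thus, when A2 and A3 hold with $q=4$, the start omits $k_0$, and the tolerance is fixed and small enough, Gilbert's algorithm and all four hybrids take $\Theta(\tilde C)$ steps. No other search region on four indices improves this order under the worst violator rule.

## 6. Other Choices of Steps.

### 6.1. Short Sequences of Steps Exist.

For $q\ge4$, the selection rule in Theorem 3 cannot be omitted.

**Theorem 4.** Take any instance of NPP, any $1<A\le2$, and any starting point $z^0$ with $\|z^0\|\ge2M$. There is a sequence of
$$O\Big(m\,\frac{L^2}{\|z^0\|^2}\log\frac{L}{(A-1)M}\Big)$$
4-steps that reaches $\|z\|\le AM$.

**Proof.** Let $\beta^0$ be the starting weights and $\hat\beta$ optimal weights. Put $w=z^0-z^\star$. Then $z^\star\cdot w\ge0$ and $\|z^0\|/2\le\|w\|\le L$. For a change $t$ of weights, write $Z(t)=\sum y_kt_kz_k$.

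Within each class, match the weights that must decrease with those that must increase. This expresses $\hat\beta-\beta^0$ as a convex combination of at most $m$ transfers $s(e_a-e_b)$, where $s\le2$ is the total weight moved.

Suppose the current weights are $\hat\beta+\theta(\beta^0-\hat\beta)$, so that $z=z^\star+\theta w$. The mean of $-z\cdot Z(t)$ over these transfers is $z\cdot w\ge\theta\|w\|^2$.

Intersect the simplex of mixtures of transfers with the hyperplane $-z\cdot Z(t)=z\cdot w$. Each vertex of this section mixes at most two transfers. By Carathéodory's theorem, $\hat\beta-\beta^0=\sum_j\pi_jt_j$ is a convex combination of at most $m$ such vertices. Each $t_j$ involves at most four indices and satisfies
$$z\cdot Z(t_j)\le-\theta\|w\|^2,\qquad\|Z(t_j)\|\le2L.$$

Let $\omega=\|w\|^2/(4L^2)$, and make the changes $\theta\omega\pi_jt_j$ in turn. Every weight moves monotonically between two feasible values. Every iterate $z'$ is within $2\theta\omega L$ of $z$, so
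$$z'\cdot Z(t_j)\le-\theta\|w\|^2+4\theta\omega L^2=0.$$
Each move is therefore a 4-step. Together they replace $\theta$ by $(1-\omega)\theta$. Start with $\theta=1$ and repeat until $\theta L\le(A-1)M$. □

For SVM-VQ on fixed overlapping data, started from two points with distinct feature vectors, this gives $O(\log\tilde C)$ steps. The construction uses the solution, so it is only an existence result.

### 6.2. A Larger Search Region Can Be Arbitrarily Worse.

The hybrids of [9], called Ideas 1–4, search nested regions. The two largest regions performed worse than that of Idea 2 in the experiments of [9], which left this unexplained. The effect studied above can produce an unbounded loss of this kind.

Let one class be the origin of $R^4$. For small $\eta>0$, let the other consist of
$$z_1=(-2,5,\eta,\eta),\quad z_2=(4,-3,\eta,\eta),\quad z_3=(1,-5,\eta,\eta),\quad z_4=(-3,0,-3\eta,\eta).$$
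Start at $z=(z_1+z_2)/2$. The worst violator is $z_3$, and the support point of least violation is $z_1$.

Idea 2 searches the triangle with vertices $z,z_2,z_3$. Idea 1 searches a part of it that contains the segment from $z$ to $z_3$. Both reach $z'=(1,0,\eta,\eta)$. The next worst violator is $z_4$, and $(3z'+z_4)/4=(0,0,0,\eta)$ is optimal. Thus $M=\eta$, and both finish in two steps.

Ideas 3 and 4 search the triangle with vertices $z_1,z_2,z_3$. They reach the much nearer point
$$(17z_1+5z_2+14z_3)/36=(0,0,\eta,\eta),$$
at which $\beta_4=0$. Since $\|z\|^2\ge\eta^2\big(1+(1-4\beta_4)^2\big)$, reaching $\|z\|\le1.1M$ requires $\beta_4\ge1/8$.

All later steps are 2-steps within the first class. The projections of $z_1,\dots,z_4$ on the first two coordinates are pairwise linearly independent, and the projection of each later iterate has norm $O(\eta)$. In particular $c_I>0$ at each step. Lemma 4, applied to these projections, gives $\|\beta-\beta'\|_1=O(\|z-z'\|)$. By (2), Ideas 3 and 4 need $\Omega(\eta^{-2})$ steps.

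We do not claim that this mechanism caused the experimental differences in [9].

## Conclusion.

NPA is insensitive to a margin made small by translation. On overlapping classes, under the assumptions of Theorems 2 and 3, NPA and the worst violator algorithms need a number of steps at least proportional to $\tilde C$, although exponentially shorter sequences of 4-steps exist. Our bounds do not determine the joint dependence on $m$ and $\tilde C$, since a factor $m$ separates Theorem 2 from (4). They also do not cover the Gaussian kernel, for which a fixed set of distinct inputs is always separable.

## Appendix A. *Assumption A3 Is Generic.*

Fix an index set $R$ with more than $n$ members in each class, and a set $Q$ of $n$ indices. If $\beta^\star$ has support $R$, then it is the least norm solution on $R$ of the $n+2$ linear equations
$$\zeta=0,\qquad\sum_{i\in I}\beta_i=1,\qquad\sum_{j\in J}\beta_j=1.$$
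Wherever this system has full row rank, its least norm solution is a rational function of the data. So is $F=\det(x_k-x^\star)_{k\in Q}$.

Reserve one index of $R\setminus Q$ in each class. Choose all the other points so that any $n$ of them are linearly independent. Place the two reserved points so that each class has mean zero over $R$.

For these data the points indexed by $R\cap I$ affinely span $R^n$, so the system has full rank. Its least norm solution is uniform on each class within $R$. Hence $x^\star=0$ and $F\ne0$.

Thus loss of rank and the vanishing of $F$ each occur only on a set of Lebesgue measure zero. There are finitely many pairs $(R,Q)$, which proves the claim made in section 5. □
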